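\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{\Large When is the solution of a fractional Zakai equation a density?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Umarov, Daum and Nelson proposed a Zakai equation with a Riemann--Liouville
derivative for a diffusion that runs, and is observed, on an inverse stable
clock. We ask whether its solution is nonnegative. For $C_b^\infty$
coefficients and a square integrable initial density, this is so if and only
if the sensor function is constant along the paths of the signal and the
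part of the initial law where the sensor does not vanish is invariant. For
an elliptic signal and a nonconstant sensor, negative values have positive
probability at every positive time. If in addition the state space is a
torus and one component of the sensor has no zeros, they eventually appear
with probability one.

We answer the same question for the time-fractional stochastic heat equation
of order $\beta\le1$ in dimension $d\le3$, with space-time white noise
integrated to order $\gamma>\frac12+\frac{\beta d}{4}$ and a Lipschitz noise
coefficient whose only zero in $[0,\infty)$ is $0$. Nonzero bounded
continuous nonnegative data stay nonnegative if $\gamma=\beta$. If
$\gamma\ne\beta$, the law of the solution at each point and each positive
time has the whole real line as its support.
\end{abstract}

\section{Introduction}

A classical filtering model consists of a hidden \textit{state process} $Y$
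and an $\R^m$-valued \textit{observation process} $Z$,
\begin{equation}\label{model}
dY_t=b(Y_t)\,dt+\sigma(Y_t)\,dB_t,\qquad
dZ_t=h(Y_t)\,dt+dW_t,\quad Z_0=0,
\end{equation}
where $B$ and $W$ are independent Brownian motions. We call $h$ the
\textit{sensor}. One wants the law of $Y_t$ given the observations up to
time $t$. Zakai \cite{Zakai} showed that, up to normalization, its density
solves the linear equation
\begin{equation}\label{zakai}
d\Phi_t=A^*\Phi_t\,dt+\sum_{k=1}^m h_k\Phi_t\,dZ^k_t,
\end{equation}
where $A$ is the generator of $Y$. Normalization yields a probability
distribution because the solution of \eqref{zakai} is nonnegative.

Umarov, Daum and Nelson \cite{UDN} considered the state $X_t=Y_{T_t}$ and
the observation $V_t=Z_{T_t}$, where the \textit{clock} $T$ is the inverse
of an independent stable subordinator of index $\beta\in(0,1)$. With this
model they associated the \textit{fractional Zakai equation}
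\begin{equation}\label{fz}
d\Phi_t=\mathcal D_t^{1-\beta}A^*\Phi_t\,dt
+\sum_{k=1}^m h_k\Phi_t\,dV^k_t,\qquad \Phi_0=p_0 .
\end{equation}
Here $\mathcal D_t^{1-\beta}=\frac{d}{dt}J^\beta$ and
$J^\beta f(t)=\Gamma(\beta)^{-1}\int_0^t(t-s)^{\beta-1}f(s)\,ds$.

The sign of $\Phi$ is not examined in \cite{UDN}, since $\Phi$ is identified
there with the unnormalized filter. That derivation, however, averages over
the clock in the drift while keeping it in the stochastic integral. The
clock is the quadratic variation of each component of $V$, so it is
observed, and the unnormalized filter is the solution of \eqref{zakai}
evaluated at $T_t$. Equation \eqref{fz} is nevertheless well posed. It might
be the Zakai equation of some other signal, or at least produce probability
distributions that could serve as approximations. This leads to our
question: \textit{when is the solution of \eqref{fz} nonnegative?}

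For stochastic heat equations of first order in time, nonnegativity goes
back to Mueller \cite{Mueller} and Shiga \cite{Shiga}; Chen and Kim
\cite{ChenKim} allow a fractional Laplacian. For stochastic Volterra
equations without a space variable there are positive results by Abi Jaber,
Larsson and Pulido \cite{ALP} and Alfonsi \cite{Alfonsi}; see also the
positive partition functions of \cite{CSZ}. Time-fractional stochastic
partial differential equations were developed by Chen, Kim and Kim
\cite{CKK}, Mijena and Nane \cite{MN}, and Chen, Hu and Nualart \cite{CHN}.
The last paper proves nonnegativity of fundamental solutions, but we know of
no result deciding the sign of the solutions themselves. The closest work is
deterministic: Henry, Langlands and Wearne \cite{HLW} noticed that adding a
linear decay term to a subdiffusion equation can create negative
concentrations.

In this paper we prove three results. The first two assume $C_b^\infty$
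coefficients and $p_0\in L^2$. Theorem \ref{T1} shows that \eqref{fz}
preserves nonnegativity exactly when $h(Y)$ is constant in time and
$p_01_{\{h\ne0\}}$ is invariant. Theorem \ref{T2} shows that nonnegativity is
lost almost surely on a torus, provided that a component of $h$ has no zeros
and $h(Y)$ is not almost surely constant from any starting point. Theorem
\ref{T3} concerns equations of the type studied in \cite{CKK,MN,CHN}, with
the Laplacian and white noise, under conditions (C1)$'$--(C3)$'$ below. They
preserve nonnegativity exactly when the noise and the Laplacian are
integrated to the same order.

The negative results use changes of measure in the manner of support
theorems \cite{SV,BMS}. Our test by two short pulses resembles the discrete
convolution test of \cite{Alfonsi}, and the positive result adapts the
approximation scheme of \cite{Shiga}. The sign of the fundamental solution
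plays no part in the failure of \eqref{fz}, for it is a probability kernel.
The cause is that these kernels do not form a semigroup.

\section{Fractional Zakai type equations}

\textit{2.1. The equation driven by the observation process.}
Let the state space $\M$ be $\R^d$ or the torus $\mathbb T^d$. Let $D$ be a
subordinator with $Ee^{-zD_\tau}=e^{-\tau z^\beta}$, and let
$T_t=\inf\{\tau:D_\tau>t\}$. We assume:
\begin{enumerate}
\item[(C1)] $b$, $\sigma$ and $h$ are smooth, and bounded together with all
their derivatives;
\item[(C2)] $0<\beta<1$, and $D$, $B$, $W$, $Y_0$ are independent;
\item[(C3)] $Y_0$ has a density $p_0\in L^2(\M)$.
\end{enumerate}
No ellipticity is assumed. Write $P$ for the probability measure of the
model and $\hat P$ for the reference measure, under which $Z$ is a Brownian
motion independent of $T$. By Girsanov's theorem the laws of
$(T,V|_{[0,t]})$ under $P$ and $\hat P$ are equivalent for each $t$. The
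symbols $\hat P_T$ and $\hat E_T$ refer to conditioning on the whole clock.
Under $\hat P_T$ the process $V$ is a continuous martingale with
$\langle V^k,V^l\rangle=\delta_{kl}T$.

Let $P_\tau$ be the semigroup of $Y$ and let $g_t$ be the density of $T_t$,
which is positive on $(0,\infty)$. Put
\[
R_t=\int_0^\infty g_t(\tau)P_\tau\,d\tau,\qquad S_t=R_t^*,\qquad R_0=I .
\]
Thus $S_tp$ is the law of $X_t$ when $Y_0$ has law $p$. We write $\mu(f)$
for the action of a measure or distribution on $f$, and $H^j$,
$j\in\mathbb Z$, for the $L^2$ Sobolev spaces on $\M$.

\begin{lemma}\label{Lkernel}
The $R_t$ are Markov operators, strongly continuous in $t$ on $C_0(\M)$.
Moreover:
\begin{enumerate}
\item[(a)] $\|R_tf-R_sf\|_\infty\le C|t^\beta-s^\beta|\,\|Af\|_\infty$ for
$f\in C_b^2$.
\item[(b)] For $f\in C_c^\infty$ and $n\ge1$, uniformly on $\M$,
\[
R_tf=\sum_{i<n}\frac{t^{i\beta}}{\Gamma(1+i\beta)}A^if+O(t^{n\beta}).
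\]
\item[(c)] $S_t$ is strongly continuous on each $H^j$ and commutes with
$A^*$. As operators from $H^j$ to $H^{j-2}$ we have $S=I+J^\beta A^*S$, and
the strong derivative satisfies $\|S_t'\|\le Ct^{\beta-1}$ on bounded
intervals.
\end{enumerate}
\end{lemma}

\begin{proof}
The variable $T_t$ has the law of $t^\beta T_1$. It has all exponential
moments, and $ET_t^i=i!\,t^{i\beta}/\Gamma(1+i\beta)$. Under (C1), $P_\tau$
is a Feller semigroup and $P_\tau^*$ is a strongly continuous semigroup on
every $H^j$ \cite{Rozovskii}. Taylor's formula for $P_\tau f$ gives (a) and
(b). The identity in (c) is the fractional Fokker--Planck equation
\cite{HKU}; it follows from
$\int_0^\infty e^{-zt}g_t(\tau)\,dt=z^{\beta-1}e^{-\tau z^\beta}$. Finally,
$S'_t=\beta t^{\beta-1}E[T_1P^*_{t^\beta T_1}]A^*$.
\end{proof}

By a \textit{solution} of \eqref{fz} we mean a predictable process with
values in $H^j$ for some $j\le0$, such that $\hat E_T\|\Phi_t\|^2$ is
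locally bounded in $t$ and, for each $t$, almost surely
\begin{equation}\label{weak}
\Phi_t=p_0+J^\beta A^*\Phi(t)+N_t,\qquad
N_t=\sum_k\int_0^th_k\Phi_s\,dV^k_s .
\end{equation}
This includes measure-valued solutions whose total variation has the same
moment bound. We also need the equation
\begin{equation}\label{mild}
\Phi_t=\Psi_t+\sum_k\int_0^tS_{t-s}(h_k\Phi_s)\,dV_s^k .
\end{equation}

\begin{lemma}\label{Lwell}
For every continuous $\Psi:[0,t_0]\to H^j$, equation \eqref{mild} has a
unique solution with bounded conditional second moments, and
$\hat E_T\|\Phi_t\|^2\le Ce^{CT_{t_0}}\sup_s\|\Psi_s\|^2$. Equation
\eqref{fz} is equivalent to \eqref{mild} with $\Psi_t=S_tp_0$. In particular
it has a unique solution, which lies in $L^2$ almost surely at each time and
has a version continuous in $H^{-2}$.
\end{lemma}

\begin{proof}
The first assertion follows by Picard iteration from It\^o's isometry and
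Gronwall's inequality for the measure $dT$. For $s\le t$, integration by
parts gives
\begin{equation}\label{parts}
\int_0^sS_{t-r}\,dN_r=S_{t-s}N_s+\int_0^sS'_{t-r}N_r\,dr .
\end{equation}
So \eqref{mild} with $\Psi=Sp_0$ says that $\Phi=\frac d{dt}\,S*(p_0+N)$. By
Lemma \ref{Lkernel}(c), the right side is continuous in $H^{j-2}$ and solves
the first equation in \eqref{weak}. Conversely, convolving \eqref{weak} with
$S$ gives $1*\Phi=S*(p_0+N)$. Hence \eqref{mild} holds for almost every $t$,
and then by \eqref{weak} for every $t$.
\end{proof}

Fix a clock path and a bounded Borel function $\theta:[0,t_0]\to\R^m$, and
let $\mathcal E$ be the stochastic exponential of $\int\theta\cdot dV$. If
$\Phi$ solves \eqref{mild}, then by It\^o's isometry
$v_t=\hat E_T[\Phi_t\mathcal E_{t_0}]$ solves
\begin{equation}\label{mean}
v_t=\Psi_t+\int_0^tS_{t-s}\big((\theta_s\cdot h)v_s\big)\,dT_s .
\end{equation}
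If $\Phi_t\ge0$ $\hat P_T$-almost surely, then $v_t\ge0$ for every $\theta$.
The next lemma shows how restrictive this is. Throughout,
$U=\{x:h(x)\ne0\}$.

\begin{lemma}\label{Lpulse}
Let $p$ be a probability measure on $\M$, let $t>0$, and put $q=S_tp$.
Suppose that for almost every clock path, and every bounded Borel $\theta$
vanishing near $0$, the solution of \eqref{mean} with $\Psi=Sp$ satisfies
$v_t\ge0$. Then:
\begin{enumerate}
\item[(a)] $q(Af)\le0$ whenever $0\le f\in C_c^\infty(U)$;
\item[(b)] $\sigma^\top\nabla h_k=0$ and $Ah_k=0$ hold $q$-a.e.\ on $U$, for
every $k$;
\item[(c)] if $U=\M$ or $q$ has a density, and $Y_0$ has law $p$, then
almost surely $h(Y_\tau)=h(Y_0)$ for all $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $0\le f\in C_c^\infty$. Iterating \eqref{mean} gives
\[
v_t(f)=\sum_{n\ge0}\ \int\limits_{0<r_1<\dots<r_n<t}
p\big(R_{r_1}(\theta_{r_1}\!\cdot h)R_{r_2-r_1}\cdots
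(\theta_{r_n}\!\cdot h)R_{t-r_n}f\big)\,dT_{r_1}\cdots dT_{r_n}.
\]
Take a clock path satisfying the hypothesis, points $0<s_1<s_2<t$ in the
support of $dT$, and $c_1,c_2\in\R^m$. Let
$\theta=c_i/(T_{s_i+\delta}-T_{s_i-\delta})$ on $(s_i-\delta,s_i+\delta)$,
$i=1,2$, and $\theta=0$ elsewhere.

The measure $dT$ has no atoms. So the part of the simplex with $n_1$ points
in the first interval and $n_2$ in the second has normalized mass
$1/(n_1!\,n_2!)$, and the $n$th term is at most $C^n/n!$ uniformly in
$\delta$. Let $\delta\to0$ and use the strong continuity of $R$. The result
is
\begin{equation}\label{twopulse}
w_t(f)+w_{s_2}\big((e^{c_2\cdot h}-1)R_{t-s_2}f\big)\ge0,
\end{equation}
where
\[
w_r=S_rp+S_{r-s_1}\big((e^{c_1\cdot h}-1)S_{s_1}p\big),\qquad r\ge s_1 .
\]
The support of $dT$ contains the range of $D$, which meets any two given
open subintervals of $(0,t)$ with positive probability. Hence
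\eqref{twopulse} holds for a dense set of pairs $(s_1,s_2)$, and by
continuity for all $0<s_1<s_2<t$.

Now let $f$ be supported where $\pm h_k\ge\eta>0$, for some $k$ and one of
the two signs. Fix $s_1$ and $c_1$, put $s_2=t-\eps$, and choose $c_2$ so
that $e^{c_2\cdot h}=\eps^{\pm h_k/\eta}$. This function is at most $\eps$
on the support of $f$, and at most $\eps^{-\|h_k\|_\infty/\eta}$ everywhere.
Every $A^if$ vanishes off the support of $f$. Therefore Lemma
\ref{Lkernel}(b), with $n\beta\ge1+\|h_k\|_\infty/\eta$, gives
\[
\|e^{c_2\cdot h}R_\eps f\|_\infty=O(\eps).
\]
The $w_r$ are bounded in total variation, and
$w_t(f)-w_{t-\eps}(f)=O(\eps)$ by Lemma \ref{Lkernel}(a). Thus
\eqref{twopulse} becomes
\[
-\frac{\eps^\beta}{\Gamma(1+\beta)}\,w_{t-\eps}(Af)
+O(\eps+\eps^{2\beta})\ge0 .
\]
Since $\beta<1$, it follows that $w_t(Af)\le0$. Letting $s_1\uparrow t$ and
using a partition of unity, we obtain
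\[
q(e^{c_1\cdot h}Af)\le0\qquad\text{for all }c_1\in\R^m,\quad
0\le f\in C_c^\infty(U).
\]

The case $c_1=0$ is (a). Next take $c_1\cdot h=ch_k$ and $f=\chi e^{-ch_k}$
with $0\le\chi\in C_c^\infty(U)$. For every real $c$,
\[
q(A\chi)-c\,q\big(\chi Ah_k+\sigma^\top\nabla\chi\cdot\sigma^\top\nabla h_k\big)
+\frac{c^2}2\,q\big(\chi|\sigma^\top\nabla h_k|^2\big)\le0 .
\]
The coefficient of $c^2$ must vanish, and then so must that of $c$. This is
(b).

The first and second derivatives of $h$ vanish Lebesgue almost everywhere on
$\{h=0\}$. So under either hypothesis of (c), the identities in (b) hold
$q$-a.e.\ on $\M$. As $g_t>0$, they hold at $Y_\tau$ almost surely for
almost every $\tau$. It\^o's formula gives (c).
\end{proof}

\medskip
\textit{2.2. Equations driven by space-time white noise.}
If the $h_k$ form an orthonormal basis of $L^2(\R^d)$ and the $V^k$ are
replaced by independent Brownian motions, the noise in \eqref{fz} becomes a
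space-time white noise $\dot\cW$. We take $A=\Delta$, allow a nonlinear
coefficient, and let the order of integration of the noise vary:
\begin{equation}\label{she}
u=u_0+J^\beta\Delta u+J^\gamma\big(\rho(u)\dot\cW\big).
\end{equation}
The order $\gamma=1$ corresponds to \eqref{fz} and is the one used in
\cite{MN}. The parameter called $\gamma$ in \cite{CHN} is our
$\gamma-\beta$. We assume:
\begin{enumerate}
\item[(C1)$'$] $\rho$ is Lipschitz, $\rho(0)=0$, and $\rho(a)\ne0$ for
$a>0$;
\item[(C2)$'$] $0<\beta\le1$, $d\le3$, and $\alpha:=2\gamma-1-\beta d/2>0$;
\item[(C3)$'$] $u_0$ is nonrandom, bounded, continuous, nonnegative, and not
identically zero.
\end{enumerate}
As usual, \eqref{she} means
\begin{equation}\label{shemild}
u(t,x)=S_tu_0(x)+\int_0^t\!\int_{\R^d}K(t-s,x-y)\rho(u(s,y))\,\cW(ds,dy),
\end{equation}
with $T_t=t$ if $\beta=1$. The Fourier transform of $K(t,\cdot)$ is
$t^{\gamma-1}E_{\beta,\gamma}(-t^\beta|\xi|^2)$, where $E_{\beta,\gamma}$ is
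the Mittag-Leffler function. Equivalently, the Laplace--Fourier transform of
$K$ is $z^{\beta-\gamma}/(z^\beta+|\xi|^2)$.

Since $|E_{\beta,\gamma}(-r)|\le C/(1+r)$ for $r\ge0$, we have
$\|K(t,\cdot)\|_2^2=Ct^{\alpha-1}$. The standard Picard argument
\cite{Walsh} gives a unique solution of \eqref{shemild} with all moments
bounded on bounded time intervals, and this solution is mean square
continuous.

In connection with \eqref{she}, $*$ denotes convolution in space and time.
If $e$ and $\delta$ are bounded and nonnegative on $[0,L]\times\R^d$,
iteration shows that
\begin{equation}\label{gronwall}
e\le\delta+CK^2*e\quad\Longrightarrow\quad e\le\delta+\mathcal R*\delta,
\end{equation}
where $\mathcal R=\sum_{n\ge1}(CK^2)^{*n}\in L^1([0,L]\times\R^d)$. By this
and the Cauchy--Schwarz inequality, for $f\in L^2([0,L]\times\R^d)$ and
$a\in\R$ the equation
\begin{equation}\label{skeleton}
v^a=a+K*\big(f\rho(v^a)\big)
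\end{equation}
has a unique bounded solution, and $\|v^a-v^{a'}\|_\infty\le C|a-a'|$.

\begin{lemma}\label{Lcontrol}
Let $\gamma\ne\beta$, $a>0$ and $a_1\in\R$. There are $L>0$ and
$f\in L^2([0,L]\times\R^d)$ such that $v^a(L,0)=a_1$.
\end{lemma}

\begin{proof}
It suffices to find $L_0>0$ and $F\in L^2$, supported in
$[0,L_0]\times\R^d$, such that $w=K*F$ is nonnegative for $t\le L_0$ and
takes both signs on $(0,\infty)\times\R^d$. Indeed, for $c\ge0$ the function
$v=a+cw$ lies in a compact subset of $(0,\infty)$ for $t\le L_0$. So it
solves \eqref{skeleton} with $f=cF/\rho(v)$ for $t\le L_0$ and $f=0$
afterwards. A choice of $c$ and a translation in space then give the claim.

For $\chi\in C_c^\infty(\R^d)$ and bounded $\psi$ on $[0,\infty)$, comparing
transforms gives
\begin{equation}\label{source}
K*\big(\psi\,\chi-(J^\beta\psi)\,\Delta\chi\big)=(J^\gamma\psi)\,\chi .
\end{equation}
We take $\chi\ge0$ with $\chi(0)=1$, and let $F$ be the source in
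\eqref{source} multiplied by $1_{\{t\le L_0\}}$.

Suppose first that $\gamma\le1$. Choose $0\le\varphi\in C_c^\infty(0,1)$
with integral one, and put $\psi=J^{1-\gamma}\varphi'$. Then
$w=\varphi\chi\ge0$ for $t\le L_0$. As $t\to\infty$,
\[
\psi(t)=O(t^{-\gamma-1}),\qquad
J^\beta\psi(t)\sim\frac{t^{\beta-\gamma-1}}{\Gamma(\beta-\gamma)},
\]
and the last coefficient is nonzero because $0<|\beta-\gamma|<1$.
Subtracting from \eqref{source} the part of the source after time $L_0$, we
find that, as $L_0\to\infty$,
\[
\Gamma(\beta-\gamma)L_0^{1+\gamma-\beta}\,w(L_0+1,x)\longrightarrow
\Theta(x):=\int_0^1\!\int K(r,x-y)\Delta\chi(y)\,dy\,dr .
\]
The Fourier transform of $\Theta$ is
$-|\xi|^2E_{\beta,\gamma+1}(-|\xi|^2)\hat\chi(\xi)$. It is bounded,
continuous, zero at the origin, and not identically zero. Hence
$\Theta\ne0$, while $\int\Theta(x)e^{-\eps|x|^2}dx\to0$ as $\eps\to0$. So
$\Theta$ takes both signs, and for large $L_0$ so does $w$.

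Suppose now that $\gamma>1$. Take $L_0=1$ and
$\psi=1_{[0,1]}-2\eps^{-1}1_{[1-\eps,1]}$, with $\eps$ so small that
$2\eps^{\gamma-1}<(1-\eps)^\gamma$. Then $J^\gamma\psi>0$ on $(0,1]$. Since
$\int\psi=-1$, there is $L>1$ with $J^\gamma\psi(L)<0$. By \eqref{source},
$w(L,0)=J^\gamma\psi(L)+O(\|\Delta\chi\|_2)$. As $d\le3$, dilating $\chi$
makes the error arbitrarily small.
\end{proof}

\section{The positivity problem. Main results}

We begin with equation \eqref{fz}.

\begin{theorem}\label{T1}
Let (C1)--(C3) hold and let $\Phi$ be the solution of \eqref{fz}. The
following are equivalent:
\begin{enumerate}
\item[(i)] $\Phi_t\ge0$ almost surely, for every $t>0$;
\item[(ii)] $\Phi_t\ge0$ almost surely, for all $t$ in some positive
sequence tending to $0$;
\item[(iii)] almost surely $h(Y_\tau)=h(Y_0)$ for all $\tau$, and the
measure $p_01_U\,dx$ is invariant for $Y$.
\end{enumerate}
If the first condition in (iii) fails, then for every $t>0$, with positive
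probability, $\Phi_t$ is negative on a set of positive Lebesgue measure.
This is the case whenever $\sigma\sigma^\top$ is everywhere positive
definite and $h$ is not constant.
\end{theorem}

\begin{proof}
Put $q_t=S_tp_0\in L^2$. Suppose that $\Phi_t\ge0$ almost surely for one
$t>0$. This means the same under $P$ and $\hat P$, so Lemma \ref{Lpulse}
applies, and $h(Y)$ is almost surely constant. This proves the assertion
about every $t>0$. In the elliptic case the law of $Y_\tau$, $\tau>0$, has
full support from every starting point, which gives the last sentence.

Clearly (i) implies (ii). Assume (ii); it remains to prove the invariance in
(iii). Let $0\le\kappa\in C_c^\infty(\R^m\setminus\{0\})$ and
$0\le\chi\in C_c^\infty(\M)$. For $t$ in the sequence, Lemma
\ref{Lpulse}(b) shows that $A(\kappa(h)\chi)=\kappa(h)A\chi$ holds
$q_t$-a.e. By Lemma \ref{Lpulse}(a), $q_t(\kappa(h)A\chi)\le0$. Letting
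$t\to0$, we see that $\mu=\kappa(h)p_0$ satisfies $\mu(A\chi)\le0$.

For $\chi$ of arbitrary sign, apply this to $\|\chi\|_\infty\chi_n\pm\chi$,
where the cutoffs $\chi_n\ge0$ equal one on the support of $\chi$ and
$\|A\chi_n\|_\infty\to0$. We obtain $A^*\mu=0$, hence $P_\tau^*\mu=\mu$.
Letting $\kappa$ increase to the indicator of $\R^m\setminus\{0\}$ proves
(iii).

Assume (iii). Then $q_t=p_0$ on $U$, and $\kappa(h)p_0$ is invariant for
every continuous $\kappa$ with $\kappa(0)=0$. Put
\[
\Lambda_t(x)=\exp\Big(h(x)\cdot V_t-\tfrac12|h(x)|^2T_t\Big),\qquad
\tilde\Phi_t=\Lambda_tq_t=q_t+(\Lambda_t-1)p_0 .
\]
Then $J^\beta A^*\tilde\Phi=J^\beta A^*q=q-p_0$. By It\^o's formula,
$\sum_k\int_0^th_k\tilde\Phi\,dV^k=(\Lambda_t-1)p_0$. So $\tilde\Phi$ is a
nonnegative solution of \eqref{weak}, and (i) follows from uniqueness.
\end{proof}

\begin{remark}
(1) The unnormalized filter of $X$ is a nonnegative measure whose mass has
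locally bounded conditional second moments. Outside case (iii), no process
with these properties solves \eqref{fz}. In particular, Theorems 3.1 and 3.3
of \cite{UDN} do not hold there as stated.

(2) The clock in the noise was used only through its continuity and the fact
that it increases in any two given intervals with positive probability. So
Theorem \ref{T1} also holds when $V$ is replaced in \eqref{fz} by a standard
Brownian motion.
\end{remark}

Theorem \ref{T1} leaves open the possibility that only rare observations
produce negative values. The next theorem excludes this for a class of
models on the torus. Let
\[
\zeta=\inf\{t:\Phi_t\text{ is not nonnegative}\}.
\]

\begin{theorem}\label{T2}
Let (C1)--(C3) hold with $\M=\mathbb T^d$. Suppose that some component of
$h$ has no zeros, and that there is no starting point from which $h(Y_\tau)$
is almost surely constant in $\tau$. Then $P(\zeta<\infty)=1$, and
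$Ee^{\eps T_\zeta}<\infty$ for some $\eps>0$.
\end{theorem}

\begin{proof}
The equation has memory, so we need a chance of failure that is uniform over
all histories. We shall show that histories with a vanishing chance of
failure imitate a fresh start, to which Lemma \ref{Lpulse} applies.

We may assume $h_1\ge\eta>0$. Work in $H=H^{-l}$ with an integer $l>d/2+2$,
and let $\cC\subset H$ be the closed convex cone of nonnegative measures. By
the Sobolev embedding and Lemma \ref{Lkernel}(a),
\begin{equation}\label{cone}
\|\mu\|\le C\mu(1),\qquad
\|S_r\mu-S_s\mu\|\le C|r-s|^\beta\mu(1),\qquad \mu\in\cC .
\end{equation}
Call a continuous $\Psi:[0,1]\to H$ \textit{admissible} if it is not
identically zero and its mass $\Psi_r(1)$ does not depend on $r$. Let
$\mathcal B(\Psi)$ be the event that the solution of \eqref{mild} lies
outside $\cC$ at some rational time in $[0,1]$. We claim that
\begin{equation}\label{uniform}
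\eps_0:=\inf\{\hat P(\mathcal B(\Psi)):\Psi\text{ admissible}\}>0 .
\end{equation}

Suppose not. Choose admissible $\Psi^n$ with $\sup_r\|\Psi^n_r\|=1$ and
$\hat P(\mathcal B(\Psi^n))\le2^{-n}$, and let $m_n$ be their masses. For
almost every clock path, $\hat P_T(\mathcal B(\Psi^n))\to0$. Fix such a path
and a bounded $\theta$, and let $\Phi^n$ and $v^n$ solve \eqref{mild} and
\eqref{mean} with $\Psi=\Psi^n$. For rational $r$, H\"older's inequality and
Lemma \ref{Lwell} give
\[
\operatorname{dist}(v^n_r,\cC)\le
\hat E_T\big[\|\Phi^n_r\|\,\mathcal E_1\,1_{\mathcal B(\Psi^n)}\big]
\le C_{T,\theta}\,\hat P_T(\mathcal B(\Psi^n))^{1/4}.
\]
Since $v^n$ is continuous,
\begin{equation}\label{near}
\sup_{r\le1}\operatorname{dist}(v^n_r,\cC)\longrightarrow0 .
\end{equation}
With $\theta=0$, this and \eqref{cone} show that $\liminf m_n>0$. Also
$|m_n|\le C$.

Next we remove almost all the mass. Fix $c>0$ and $0<\delta<1$. Let
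$\lambda$ be the restriction of $dT$ to $[0,\delta]$, normalized to mass
one, and choose $\theta$ with $\theta\,dT=(-c\lambda,0,\dots,0)$. Then
\begin{equation}\label{kill}
\Psi^n_r=v^n_r+c\int_0^rS_{r-s}(h_1v^n_s)\,\lambda(ds).
\end{equation}
Below, $o(1)$ refers to $n\to\infty$, and $C$ does not depend on $c$,
$\delta$ or $n$. By \eqref{kill} and \eqref{near},
\[
d\,v^n_r(1)=-c\,v^n_r(h_1)\,\lambda(dr)
\le\big(-c\eta\,v^n_r(1)+o(1)\big)\lambda(dr).
\]
Hence $v^n_r(1)\le Ce^{-c\eta}+o(1)$ for $r\ge\delta$. By \eqref{near} and
\eqref{cone}, a bound of the same form holds for $\|v^n_r\|$.

Let $\bar v^n_s$ be the point of $\cC$ nearest to $v^n_s$, and put
$\psi^n=c\int h_1\bar v^n_s\,\lambda(ds)\in\cC$. Its mass is
$m_n-v^n_\delta(1)+o(1)\le C+o(1)$. From \eqref{kill} and \eqref{cone},
\[
\sup_{\delta\le r\le1}\|\Psi^n_r-S_r\psi^n\|
\le C(e^{-c\eta}+\delta^\beta)+o(1).
\]
Let $c\to\infty$ and $\delta\to0$ slowly with $n$. Nonnegative measures of
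bounded mass are relatively compact in $H$. So along a subsequence
$\Psi^n\to S\psi$ locally uniformly on $(0,1]$, where $\psi\in\cC$ and
$\psi(1)=\lim m_n>0$.

Now take any clock path with $\hat P_T(\mathcal B(\Psi^n))\to0$ and any
bounded $\theta$ vanishing near $0$. By Gronwall's inequality, $v^n_1$
converges to the solution of \eqref{mean} with $\Psi=S\psi$, evaluated at
time $1$. By \eqref{near} this limit is nonnegative. Lemma \ref{Lpulse}(c),
with $p=\psi/\psi(1)$ and $U=\M$, shows that $h(Y)$ is almost surely
constant from $p$-almost every starting point. This contradiction proves
\eqref{uniform}.

We pass to the measure $P$. Whatever the law of $Y_0$, the Girsanov density
\[
\exp\Big(-\int_0^{T_1}h(Y_\tau)\cdot dW_\tau
-\tfrac12\int_0^{T_1}|h(Y_\tau)|^2d\tau\Big)
\]
has second moment at most $Ee^{\|h\|_\infty^2T_1}$. By the Cauchy--Schwarz
inequality,
$P(\mathcal B(\Psi))\ge\eps_1:=\eps_0^2/Ee^{\|h\|_\infty^2T_1}$ for all
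admissible $\Psi$.

Finally we restart the equation. Put $s_0=\tau_0=0$, $\tau_{i+1}=T_{s_i+1}$
and $s_{i+1}=D_{\tau_{i+1}}\ge s_i+1$, so that $T_{s_i}=\tau_i$. Each
$\tau_i$ is a stopping time for $(D,Y,W)$. Given the past up to $\tau_i$,
the increments of $(T,V)$ after $s_i$ are those of the original model
started at $Y_{\tau_i}$. By \eqref{parts}, $\Phi_{s_i+r}$ solves
\eqref{mild}, driven by these increments, with
\[
\Psi_r=S_{s_i+r}p_0+S_rN_{s_i}+\int_0^{s_i}S'_{s_i+r-s}N_s\,ds .
\]
This function is continuous, is determined by the past, and has constant
mass $\Phi_{s_i}(1)$.

Let $G_i$ be the event that $\Phi_t\in\cC$ for all $t\le s_i$. As long as
$\Phi_t\in\cC$, we have $d\Phi_t(1)=\Phi_t(h)\cdot dV_t$ with
$|\Phi_t(h)|\le\|h\|_\infty\Phi_t(1)$. So the mass is a stochastic
exponential and stays positive. Hence $\Psi$ is admissible on $G_i$, and
$P(G_{i+1})\le(1-\eps_1)P(G_i)$. Thus $\zeta<\infty$ almost surely, and
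\[
P(T_\zeta>Mi)\le(1-\eps_1)^i+P(\tau_i>Mi).
\]
The variable $\tau_i$ is a sum of $i$ independent copies of $T_1$, so the
right side decays exponentially in $i$ when $M>ET_1$.
\end{proof}

In \eqref{weak} the generator is integrated to order $\beta$ and the noise
to order one. For equation \eqref{she} we can show that a difference between
the two orders is the only obstruction to nonnegativity.

\begin{theorem}\label{T3}
Let (C1)$'$--(C3)$'$ hold, let $u$ solve \eqref{she}, and fix $t>0$ and
$x\in\R^d$.
\begin{enumerate}
\item[(a)] If $\gamma\ne\beta$, the support of the law of $u(t,x)$ is $\R$.
\item[(b)] If $\gamma=\beta$, in which case (C2)$'$ forces $d=1$ and
$\beta>2/3$, then $u(t,x)\ge0$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $Eu(t,x)=S_tu_0(x)>0$, the support contains some $a>0$. Given
$a_1\in\R$, take $L$ and $f$ from Lemma \ref{Lcontrol}. For small $\eps$ put
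$t_\eps=t-\eps L$, $a_\eps=u(t_\eps,x)$, and
\[
u_\eps(r,y)=u(t_\eps+\eps r,\,x+\eps^{\beta/2}y),\qquad 0\le r\le L .
\]
The scaling $K(\eps r,\eps^{\beta/2}y)=\eps^{\gamma-1-\beta d/2}K(r,y)$
turns \eqref{shemild} into
\[
u_\eps=\Psi_\eps+\eps^{\alpha/2}K*\big(\rho(u_\eps)\dot\cW_\eps\big),
\qquad \Psi_\eps=E[u_\eps\mid\mathcal F_{t_\eps}],
\]
where $(\mathcal F_s)$ is the filtration of $\cW$ and $\dot\cW_\eps$ is a
white noise independent of $\mathcal F_{t_\eps}$. By mean square continuity,
$\delta_\eps=E|\Psi_\eps-a_\eps|^2$ tends to zero pointwise and boundedly.

By Girsanov's theorem there is an equivalent probability $Q_\eps$, unchanged
on $\mathcal F_{t_\eps}$, under which
$\dot\cW'=\dot\cW_\eps-\eps^{-\alpha/2}f$ is a white noise. Then
\[
u_\eps=\Psi_\eps+K*\big(f\rho(u_\eps)\big)
+\eps^{\alpha/2}K*\big(\rho(u_\eps)\dot\cW'\big).
\]
The function $e_\eps=E_{Q_\eps}|u_\eps-v^{a_\eps}|^2$ is bounded for each
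$\eps$, because $u$ has bounded fourth moments and
$|v^{a_\eps}|\le C|a_\eps|$. Subtract \eqref{skeleton}, and apply the
Cauchy--Schwarz inequality and the isometry. This gives
\[
e_\eps\le3\delta_\eps+C\eps^\alpha+CK^2*e_\eps
\]
with $C$ independent of $\eps$. By \eqref{gronwall} and dominated
convergence, $e_\eps(L,0)\to0$.

Now $u_\eps(L,0)=u(t,x)$ and $|v^{a_\eps}(L,0)-a_1|\le C|a_\eps-a|$, while
$a_\eps\to u(t,x)$ in $L^2(P)$. So for every $\eta>0$,
\[
\liminf_{\eps\to0}Q_\eps\big(|u(t,x)-a_1|<2C\eta\big)
\ge P\big(|u(t,x)-a|<\eta\big)>0 .
\]
As $Q_\eps$ is equivalent to $P$, the point $a_1$ belongs to the support.

(b) For $\beta=1$ this is the theorem of \cite{Mueller,Shiga}, so let
$\beta<1$. By \eqref{gronwall} we may approximate $u_0$ by compactly
supported data, and so assume $u_0\in L^2$.

Put $\ell=z^\beta+\xi^2$ and $F(s,y)=s^{-\beta}u_0(y)/\Gamma(1-\beta)$. Let
$\pi_n$ be the law of $(D,\sqrt2B)$ at an independent exponential time of
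rate $n$, where $B$ is a one-dimensional Brownian motion independent of $D$.
Its Laplace--Fourier transform is $n/(n+\ell)$. Let $\kappa_\eps$ be the
centered Gaussian density of variance $\eps$, and put
$\cW^\eps_s(y)=\int_0^s\!\int\kappa_\eps(y-y')\cW(dr,dy')$. Consider
\begin{equation}\label{approx}
\eps\,d\bar u=(F-n\bar u+n\,\pi_n*\bar u)\,ds+\rho(\bar u)\,d\cW^\eps_s,
\qquad \bar u=0\ \text{ for }s\le0 .
\end{equation}
This is a delay equation in $L^2(\R)$ with Lipschitz coefficients, so it has
a unique solution. For almost every $y$, apply It\^o's formula to
$(\bar u^-)^2$. Since $F\ge0$ and $|\rho(a)|\le C|a|$, its drift is at most
\[
C_{n,\eps}\big(\bar u^-\,(\pi_n*\bar u^-)+(\bar u^-)^2\big).
\]
Thus $e(s)=E\|\bar u^-(s)\|_2^2$ satisfies
$e(s)\le C_{n,\eps}\int_0^s\sup_{r'\le r}e(r')\,dr$. Hence $\bar u\ge0$.

It remains to show that $\bar u\to u$ when first $n\to\infty$ and then
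$\eps\to0$. Let $\mathcal L$ be the space of predictable fields with finite
norm $\|w\|^2=E\iint e^{-2\omega s}w^2\,dy\,ds$. Choose $\omega$ so large
that
\[
k_0^2:=\int_0^\infty e^{-2\omega s}\|K(s,\cdot)\|_2^2\,ds
\quad\text{satisfies}\quad k_0\operatorname{Lip}(\rho)<1 .
\]
For $\operatorname{Re}z=\omega$, the transform of $w\,\dot\cW^\eps$ is
\[
M^\eps_w(z,\xi)=\iint e^{-zs}\Big(\int\kappa_\eps(y'-y)e^{-i\xi y'}
w(s,y')\,dy'\Big)\cW(ds,dy).
\]
Let $M^0_w$ be the transform of $w\,\dot\cW$. The isometry and Plancherel's
theorem give
\begin{equation}\label{Mbounds}
E|M^\eps_w|^2\le\|w\|^2,\qquad
\int E|M^\eps_w|^2\,d\xi=2\pi\|\kappa_\eps\|_2^2\,\|w\|^2 ,
\end{equation}
and $M^\eps_w\to M^0_w$ in $L^2(P)$ for each $(z,\xi)$.

By variation of constants, \eqref{approx} is equivalent to
$\bar u=I_{n,\eps}+\cK_{n,\eps}\rho(\bar u)$. Here $I_{n,\eps}$ and
$\cK_{n,\eps}w$ have the transforms $G_{n,\eps}z^{\beta-1}\hat u_0$ and
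$G_{n,\eps}M^\eps_w$, with
\[
G_{n,\eps}=\frac1{\eps z+\ell_n},\qquad \frac1{\ell_n}=\frac1\ell+\frac1n .
\]
Define $I_\eps$ and $\cK_\eps$ in the same way from
$G_\eps=1/(\eps z+\ell)$. Equation \eqref{shemild} reads $u=I+\cK\rho(u)$,
with the multiplier $1/\ell$ and with $M^0$ in place of $M^\eps$.

The numbers $z$, $\ell$ and $\ell_n$ lie in one closed quadrant, so the
modulus of the sum of two of them is at least the modulus of each. Hence
\[
|G_{n,\eps}-G_\eps|\le\min\Big(\frac1n,\frac2{\eps|z|}\Big),\qquad
|G_\eps|\le\frac1{|\ell|}\le|z|^{-\beta}.
\]
We now use Plancherel's theorem in $(\operatorname{Im}z,\xi)$ and dominated
convergence. The first bound and the equality in \eqref{Mbounds} show that,
as $n\to\infty$, $\cK_{n,\eps}\to\cK_\eps$ in operator norm on $\mathcal L$
and $I_{n,\eps}\to I_\eps$. The second bound and the inequality in
\eqref{Mbounds} show that $\|\cK_\eps\|\le k_0$ and that, as $\eps\to0$,
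$\cK_\eps\to\cK$ strongly and $I_\eps\to I$.

In each limit the maps are eventually contractions with a common constant,
and they converge pointwise. So their fixed points converge in $\mathcal L$.
The last fixed point is $u$, since it is the limit of the same Picard
iterates. Thus $u\ge0$ almost everywhere, and mean square continuity gives
$u(t,x)\ge0$ almost surely.
\end{proof}

\begin{remark}
(1) If $u_0\equiv1$, then $u(t,\cdot)$ is a translation equivariant function
of the white noise, hence stationary and ergodic. So when $\gamma\ne\beta$,
for every $t>0$ the set $\{x:u(t,x)<0\}$ almost surely has positive
asymptotic density. This applies in particular to $\rho(u)=u$ with
$\gamma=1$ and $\beta<\min(1,2/d)$, $d\le3$.

(2) Lemma \ref{Lpulse} uses the locality of $A$. The models of \cite{UDN}
with jumps are therefore not covered by Theorems \ref{T1} and \ref{T2}.
\end{remark}

\end{document}
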